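# Fundamental Limits of Message-Passing Graph Networks under Edge Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing networks, including graph convolutional networks (GCNs), cannot separate graphs that color refinement fails to separate. On random graphs this limitation is typically vacuous, because color refinement gives nearly every vertex its own color. We determine how many edges must be altered before it takes effect. We consider testing between two graphons from one $n$-vertex sample with average degree of order $d\to\infty$, after an adversary has changed a fraction $\delta$ of the edges. Depth, width, weights, activation functions and precision are unrestricted. For every graphon $W$ bounded away from $0$ and $1$, we locate an all-or-nothing transition at an explicit variational quantity $\Gamma_n(W)$. Below it, the embeddings determine almost the whole graph. Above it, samples from $W$ and from a different graphon can be given exactly the same embeddings, in all networks at once. For analytic graphons, which include stochastic block models, we classify all pairs. Either a constant fraction of edits is tolerated, or the threshold is $d^{-1/(D+2)}$ for an integer $D$ determined by tree densities. Every $D\ge0$ occurs. For dense graphs this is $n^{2-1/(D+2)}$ edits, and $O(\log^* n)$ layers attain it.

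## I. Introduction

Graph convolutional networks [2] and their relatives compute a representation of a graph by repeatedly updating each vertex from its neighbors. A basic statistical question is which pairs of random graph models can be told apart from such a representation.

Magner, Baranwal and Hero [1] studied this question for graphons. Their impossibility result concerns norm-constrained GCNs with a restricted class of activations, a depth between $\log n$ and $n^{1/2-\epsilon}$, and a noisy output. Its proof also modifies the samples: $O(n^{1/2+\gamma})$ edges per vertex are changed in order to bring two degree sequences close together. They ask whether more general nonlinearities can overcome the obstruction, what the role of the embedding dimension is, and what happens for sparse graphs.

In this paper we treat the modification of the samples as the central resource, and we drop the restrictions on the network. We ask: *how many edges must be changed to defeat every message-passing network?* The answer identifies the limits that no choice of nonlinearity, dimension, depth or training can remove.

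### A. Prior Work

Message passing is at most as powerful as color refinement, and suitable networks match it [3], [4]. Babai, Erdős and Selkow [5] showed that color refinement separates all vertices of almost every graph. Anastos, Kwan and Moore [6] extended this to small *random* perturbations of arbitrary graphs. We study the opposite situation, an adversarial perturbation of a random graph, which is a resilience problem in the sense of [7]. A union bound over partitions, combined with anticoncentration, is also used in [8] to analyze color refinement on random regular graphs.

Networks with fixed Lipschitz layers converge to a graphon limit [9]. These limits separate two graphons exactly when some tree density differs [10], a result that builds on the theory of fractional isomorphism of Grebík and Rocha [11]. Such results do not constrain networks whose depth or Lipschitz constants grow freely with $n$.

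The closest result is due to Hladký and Hng [12]. They proved that graphons with equal tree densities are limits of graph sequences that color refinement cannot distinguish. Their theorem is qualitative. We obtain the rate, in edit distance from actual samples, together with a matching converse. The idea of sampling a graph and then repairing its degrees appears in both [1] and [12].

Attacks on particular trained networks have been studied since [13]. Tests for block models that survive a constant fraction of edits are known through semidefinite programming [14].

### B. Our Contributions

Theorem 1 is an impossibility result. It constructs edits after which samples from two different graphons have identical node embeddings, at every layer of every network.

Theorem 2 is the matching achievability result, and it needs no smoothness of the graphon. With asymptotically fewer edits, color refinement still gives all but $o(n)$ vertices their own colors, however the edits are chosen. Together, the two theorems give the resilience threshold of this Babai–Erdős–Selkow property at every diverging average degree.

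Theorem 3 evaluates the threshold for all pairs of analytic graphons bounded away from $0$ and $1$. In the dense case, the critical number of edits is one of
$$n^{3/2},\quad n^{5/3},\quad n^{7/4},\quad \dots,\quad n^{2-1/(D+2)},\quad\dots,\qquad\text{or}\qquad n^2 .$$
A test with direct access to the graph always tolerates order $n^2$ edits. Thus message passing solves every such testing problem on clean samples, but it loses a polynomial factor in robustness exactly when the tree densities agree.

#### 1) Relations between the lower and upper bounds

To stop color refinement, the adversary must create a partition in which vertices of the same cell have equally many neighbors in every cell. With $k$ equal cells, removing the sampling noise costs a fraction $\sqrt{k/d}$ of the edges. Removing the true differences between vertices costs a fraction $k^{-1/D}$, when those differences form a $D$-dimensional family. The two costs balance at $d^{-1/(D+2)}$. The main work is to prove that no choice of partition, made after seeing the graph, does better.

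## II. Notation and Model

### A. Asymptotic notation

Limits are taken as $n\to\infty$, and "whp" means with probability tending to $1$. The letters $c,c',C,C'$ denote positive constants independent of $n$. We write $\log^*d$ for the number of times the logarithm must be applied to $d$ to reach a value at most $1$. For a graph $G$ on $[n]$, $\deg_G(i,A)$ is the number of neighbors of $i$ in $A$. We often use the fact that numbers $y_i$ with mean $\bar y$ satisfy
$$\sum_i|y_i-\bar y|\le 2\sum_i|y_i-b|\qquad\text{for every } b\in\mathbb R. \tag{1}$$

### B. Message-Passing Networks

A $K$-layer *network* starts with the same embedding $h_i^{(0)}$ at all vertices and computes
$$h_i^{(k+1)}=F_k\big(h_i^{(k)},\{\!\{h_j^{(k)}:j\sim i\}\!\}\big),\qquad 0\le k<K,$$
where $\{\!\{\cdot\}\!\}$ denotes a multiset. The maps $F_k$ are arbitrary, and both they and $K$ may depend on $n$. A *test* $\Psi$ is a $\{0,1\}$-valued function of the multiset of final embeddings.

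This includes GCNs with any weights and activations, provided that the initial features are constant or computed from degrees. It excludes general use of node identifiers. However, the embedding vector $\frac1n\mathbf 1^T\hat A^K$ in the achievability theorem of [1], where $\hat A$ is the random walk matrix, is the list of node embeddings of a network in our sense. Theorem 1 therefore applies to it.

*Color refinement* is the network in which each $F_k$ is the identity. Let $Q_k(G)$ be the partition of $[n]$ by the values of $h_i^{(k)}$ in this network. These partitions refine one another and stabilize at $Q_\infty=Q_n$. The stable partition is *equitable*: for any two cells $A,B$, the number $\deg_G(i,B)$ is the same for all $i\in A$. A vertex is *resolved* by a partition if it forms a singleton cell.

### C. Graphons

A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,\mu)$. It is *nondegenerate* if $\ell\le W\le1-\ell$ for some $\ell>0$.

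Fix $\rho=\rho_n\in(0,1]$ such that $d=\rho n\ge1$ and $d\to\infty$. To sample $G\sim W$, draw independent latent positions $x_1,\dots,x_n\sim\mu$, and join $i\ne j$ independently with probability $p_{ij}=\rho W(x_i,x_j)$. The dense model of [1] is $\rho=1$. We put $p_{ii}=0$ and $p(i,A)=\sum_{j\in A}p_{ij}$.

Let $d_{cut}$ be the cut distance, and let $G/\rho$ be $G$ with edge weights $1/\rho$. We use two standard facts:
$$d_{cut}(G/\rho,W)\to0\ \text{ in probability},\qquad \mathbb E\sum_i(\deg_G(i)-d)_+\le n\sqrt d. \tag{2}$$
The first follows from the sampling lemma [15, Ch. 10] for the matrix $(W(x_i,x_j))$, together with Bernstein's inequality for the $4^n$ pairs of vertex sets. The second holds because each degree has mean and variance at most $d$, given the latent positions.

### D. Main Hypothesis Testing Problem

A graph $G'$ on $[n]$ is a *$\delta$-perturbation* of $G$ if it differs from $G$ in at most $\delta nd$ pairs. The probability of error of a test between $W_0$ and $W_1$ is
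$$\operatorname{err}_\delta(\Psi)=\frac12\sum_{b=0}^1\mathbb P_{G\sim W_b}\big[\Psi(G')\ne b\text{ for some $\delta$-perturbation $G'$ of $G$}\big].$$
We say that the pair has *tolerance* $\delta_n^*$ if the following both hold:

- Whenever $\delta=o(\delta_n^*)$, some sequence of tests has $\operatorname{err}_\delta\to0$.
- Whenever $\delta=\omega(\delta_n^*)$, every sequence of tests has $\operatorname{err}_\delta\ge\frac12-o(1)$.

We always take $\delta>0$.

## III. Main Results

### A. Notation and definitions

**Definition 1 (Lifts).** A graphon $W$ on $(\Omega,\mu)$ is a *lift* of a graphon $V$ on $(S,\nu)$ if there is a measure-preserving map $\pi:\Omega\to S$ such that, for independent $x,y\sim\mu$,
$$\mathbb E[W(x,y)\mid x,\pi(y)]=V(\pi(x),\pi(y)).$$

Every graphon is a lift of itself. A graphon with constant degree function is a lift of a constant.

**Definition 2 (Critical budget).** Let $\varphi(t)=\min(t,\sqrt t)$. For a partition $Q$ of $[n]$, define its *noise* and its *irregularity* by
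$$N(Q)=\sum_{A\in Q}\varphi(\rho|A|),\qquad I(Q)=\frac1n\sum_{A,B\in Q}\ \sum_{i\in A}\big|p(i,B)-\bar p(A,B)\big|,$$
where $\bar p(A,B)$ is the mean of $p(i,B)$ over $i\in A$. Set
$$\gamma=\min_Q\frac{I(Q)+N(Q)}{d},\qquad \Gamma_n(W)=\mathbb E\,\gamma,$$
with the expectation taken over the latent positions.

The function $\varphi$ is increasing and subadditive. Hence $N$ does not decrease under refinement, and $\sqrt d\le N\le d$. The partition into singletons has $I=0$, so $d^{-1/2}\le\gamma\le1$. Lemma 8 shows that $\Gamma_n(W)\to0$ for every graphon.

The *rooted tree densities* $t_T:\Omega\to[0,1]$ are the functions generated from the constant $1$ by products, which glue trees at their roots, and by the operator $f\mapsto\int W(\cdot,y)f(y)\,d\mu(y)$, which attaches a new root. Two graphons are *tree-equivalent* if the integrals $\int t_T\,d\mu$ agree for all $T$. By induction on $T$, every lift of $V$ is tree-equivalent to $V$.

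**Definition 3 (Analytic graphons).** A graphon is *analytic* if:

- $\Omega$ is a finite disjoint union of compact boxes, of any dimensions, including zero;
- $\mu$ has a bounded and almost everywhere positive density on each box;
- $W$ is real-analytic in a neighborhood of each product of two boxes.

Its *tree dimension* $D$ is the largest rank of the Jacobian of $(t_{T_1},\dots,t_{T_m})$, over all points of $\Omega$ and all finite lists of rooted trees.

### B. Statement of results

**Theorem 1 (Probability of error lower bound).** *Let $W_0,W_1$ be lifts of a graphon $V$. There is a coupling of $G_0\sim W_0$ and $G_1\sim W_1$, and there are graphs $G_0',G_1'$, such that:*

1. *the expected number of pairs in which $G'_b$ differs from $G_b$ is at most $43\,\Gamma_n(V)\,nd$;*
2. *every network gives each vertex the same embedding in $G_0'$ as in $G_1'$, at every layer;*
3. *$Q_\infty(G_b')$ resolves at most one vertex.*

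*Consequently, every test satisfies*
$$\operatorname{err}_\delta(\Psi)\ge\frac12-\frac{43\,\Gamma_n(V)}{\delta}.$$

**Theorem 2 (Distinguishability result).** *Let $W_0$ be nondegenerate, and let $\delta=o(\Gamma_n(W_0))$. For each fixed $\alpha>0$, whp every $\delta$-perturbation $G'$ of $G\sim W_0$ has at most $\alpha n$ vertices that are not resolved by $Q_\infty(G')$. Moreover, for every graphon $W_1$ with $d_{cut}(W_0,W_1)>0$, there are tests with $\operatorname{err}_\delta\to0$.*

**Corollary 1 (Threshold for an arbitrary graphon).** *Let $W$ be nondegenerate. For every lift $W'$ of $W$ with $d_{cut}(W,W')>0$, the pair $(W,W')$ has tolerance $\Gamma_n(W)$. Such lifts always exist.*

*Proof.* Apply Theorem 1 with $V=W$, and Theorem 2. For existence, take
$$W'((x,s),(y,s'))=W(x,y)+\tfrac\ell2\,ss', \tag{3}$$
with uniform signs $s,s'\in\{\pm1\}$. Its integral operator has the additional eigenvalue $\ell/2$, so its $4$-cycle density exceeds that of $W$ by $(\ell/2)^4$. ∎

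Thus $\Gamma_n(W)$ is the order of the largest budget at which message passing can distinguish $W$ from every other graphon.

**Theorem 3 (Classification of analytic pairs).** *Let $W_0$ be nondegenerate and analytic, with tree dimension $D$. Let $W_1$ be any graphon with $d_{cut}(W_0,W_1)>0$.*

*(a) If $W_0,W_1$ are not tree-equivalent, then tests of constant depth achieve $\operatorname{err}_\delta\to0$ for some constant $\delta>0$.*

*(b) If they are tree-equivalent, then the pair has tolerance $d^{-1/(D+2)}$.*

*(c) In case (b), if $d/\log n\to\infty$, the tests may be taken to have constant depth when $D\ge1$, and depth $\log^*d+3$ when $D=0$.*

**Remark 1.** The achievability statements in Theorems 2 and 3(b),(c) are information-theoretic. Their tests use the full multiset of colors, and we do not optimize width or precision.

## IV. Examples

### A. Stochastic block models

A block model has $D=0$. Two distinct, nondegenerate, tree-equivalent block models therefore have a threshold of order $n\sqrt d$ edits, which is $n^{3/2}$ in the dense case. This covers the Erdős–Rényi model against a balanced planted partition of the same density. It also covers the nondegenerate constant-degree pairs in the exceptional family of [1].

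### B. Degree-corrected models

Let $x,y$ be uniform on $[\frac13,\frac23]$ and let $0<\lambda<1$. Take $W_0=xy$ and $W_1=xy(1+\lambda ss')$, with uniform community signs $s,s'$. Then $W_1$ is a lift of $W_0$, and $D=1$. The threshold is of order $nd^{2/3}$ edits. Degree heterogeneity makes community detection by message passing polynomially more robust, although expected degrees are independent of the communities.

### C. Every exponent occurs

For $D\ge1$ and small $c>0$, define on $[-\frac12,\frac12]^D$, with the uniform measure,
$$W_0(x,y)=\tfrac12+c\sum_{a=1}^D(x_a+y_a+a\,x_ay_a).$$
Its operator sends $1$ to $\frac12+c\sum_ax_a$, and $x_a$ to $\frac c{12}(1+ax_a)$. The span of the rooted path densities therefore contains $\sum_aa^jx_a$ for all $j\ge0$. By the Vandermonde determinant, it contains every coordinate. So the tree dimension is $D$, and the lift (3) gives a pair with tolerance $d^{-1/(D+2)}$.

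## V. Proofs

### A. Proof of Theorem 1

We first show that regularity can be enforced at a cost proportional to the error in the degrees.

**Lemma 1 (Degree repair).** *Let $H$ be one of the following:*

- *a bipartite graph on $A\cup B$, with integer target degrees $\beta|B|$ on $A$ and $\beta|A|$ on $B$, where $\beta\in[0,1]$;*
- *a graph on a set $A$ of even size, with a common target degree in $\{0,\dots,|A|-1\}$.*

*Let $\Lambda$ be the sum of the absolute differences between degrees and targets. Then at most $3\Lambda$ edits give a graph of the same kind that meets all targets.*

*Proof.* While some vertex exceeds its target, delete an edge at that vertex. This takes at most $\Lambda$ steps and never increases the sum of absolute differences.

Call a vertex *deficient* if it is below its target, and suppose that $u$ is deficient. In the bipartite case there is a deficient $v$ on the other side. In the other case, parity gives a deficient $v$, where $v=u$ is allowed only if $u$ lacks at least two edges.

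Choose a non-neighbor $w\ne u$ of $u$, on the side of $v$ in the bipartite case. If $w$ is deficient, add $uw$. Otherwise $\deg(w)>\deg(v)$, so $w$ has a neighbor $z\ne v$ that is not adjacent to $v$. Replace $wz$ by $uw$ and $zv$. In both cases, at most three edits reduce the total deficiency by two, and no vertex exceeds its target. ∎

Couple the latent positions so that their images $s_1,\dots,s_n$ in the space of $V$ agree, and condition on these images. Put $p_{ij}=\rho V(s_i,s_j)$ for $i\ne j$, and let $Q$ attain the minimum defining $\gamma$. Write $I=I(Q)$ and $N=N(Q)$.

Given also the latent position of vertex $i$ in $G_b$, the edges at $i$ are independent. By Definition 1, their probabilities are $p_{ij}$. Hence, for any set $B$ determined by the $s_j$,
$$\mathbb E\,|\deg_{G_b}(i,B)-p(i,B)|\le\sqrt{\rho|B|}. \tag{4}$$

*Trimming.* A biregular graph between two cells requires their sizes to have a large common divisor, so we adjust the sizes first. Discard every cell $A$ with $\rho|A|<16$. For each other cell, let $g_A$ be the largest power of two not exceeding $\sqrt{|A|/\rho}$, so that $4\le g_A\le|A|/4$. Discard fewer than $g_A$ of its vertices to make its size a multiple of $g_A$.

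From now on $A,B$ denote trimmed cells, and $Z$ is the set of discarded vertices. By construction,
$$\rho|Z|\le4N,\qquad \sum_A\frac{|A|}{g_A}\le2N. \tag{5}$$
Delete all edges that meet $Z$. The expected cost is at most $d|Z|\le4nN$.

*Targets.* Let $q_{AB}=\sum_{i\in A}p(i,B)/(|A||B|)$. Let $\beta_{AB}$ be $q_{AB}$ rounded down to a multiple of $1/\min(g_A,g_B)$. Then $\beta_{AB}=\beta_{BA}$, and both $\beta_{AB}|A|$ and $\beta_{AB}|B|$ are integers. Also $|A|$ is even, and $\beta_{AA}|A|\le|A|-1$ because $p_{ii}=0$. So Lemma 1 applies to each cell and each pair of cells, with target $\beta_{AB}|B|$ for the degree from $A$ into $B$.

*Cost.* For $i\in A$,
$$\big|\deg_{G_b}(i,B)-\beta_{AB}|B|\big|\le\big|\deg_{G_b}(i,B)-p(i,B)\big|+\big|p(i,B)-q_{AB}|B|\big|+\frac{|B|}{\min(g_A,g_B)}.$$
Sum over $i$ and $B$. The first terms have total expectation at most $nN$, by (4). The second terms sum to at most $2nI+2n\rho|Z|\le2nI+8nN$, by (1) and comparison with the untrimmed cells. The third terms sum to at most $2n\sum_A|A|/g_A\le4nN$, by (5). The total expected cost is therefore at most
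$$4nN+3(2nI+13nN)\le43\gamma nd.$$
Averaging over the $s_i$ proves item 1.

The trimmed cells, together with $Z$, form an equitable partition of both repaired graphs, with the same neighbor counts in both. By induction on the layer, each embedding depends only on the cell, in the same way in both graphs. This proves item 2. It also proves item 3, since trimmed cells have at least four vertices.

By Markov's inequality, both repairs are $\delta$-perturbations with probability at least $1-86\Gamma_n(V)/\delta$. Since $\Psi(G_0')=\Psi(G_1')$, one of the two error events then occurs. This gives the error bound. ∎

### B. Proof of Theorem 2

The proof has three steps. Once the noise of the color partition is much larger than the budget, the number of colors grows rapidly (Lemma 4). It cannot then stop growing before almost all vertices are resolved (Lemma 5). Finally, the definition of $\Gamma_n$ forces the stable partition to have large noise.

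In Lemmas 2–6 we condition on the latent positions. All estimates are uniform over matrices with $\ell\rho\le p_{ij}\le(1-\ell)\rho$ for $i\ne j$. We assume $\delta\to0$. Define
$$\kappa(Q)=N(Q)^2/d\in[1,d],$$
which serves as an effective number of cells.

Call a cell *small* if its size is less than $1/\rho$. Call a partition *reduced* if it has at most one small cell. Given $Q$, greedily merge its small cells into groups with sizes in $[1/\rho,2/\rho)$, leaving at most one smaller group. The result $\tilde Q$ is reduced, and
$$N(Q)/\sqrt2\le N(\tilde Q)\le N(Q). \tag{6}$$

**Lemma 2 (Counting partitions).** *At most $(8K)^n$ reduced partitions $R$ have $\kappa(R)\le K$.*

*Proof.* Put $m_A=|A|/n$. We have $\sum_A\sqrt{\rho|A|}\le N(R)+1\le2N(R)$, so $(\sum_A\sqrt{m_A})^2\le4K$. By Jensen's inequality,
$$\sum_Am_A\log(1/m_A)\le2\log\sum_A\sqrt{m_A}\le\log(4K).$$
The multinomial coefficient of the cell sizes is thus at most $(4K)^n$. There are at most $2^n$ lists of sizes. ∎

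A *matching* is a set of disjoint pairs of vertices, which need not be edges. For a partition $R$ and a matching $M$, let
$$\Delta(R,M)=\sum_{\{u,v\}\in M}\ \sum_{B\in R}|\deg_G(u,B)-\deg_G(v,B)|.$$
Suppose that $G'$ is a $\delta$-perturbation, that $R$ coarsens $Q_j(G')$, and that each pair of $M$ lies inside a cell of $Q_{j+1}(G')$. The corresponding sum for $G'$ vanishes, and each edit changes it by at most two. Therefore
$$\Delta(R,M)\le2\delta nd. \tag{7}$$

**Lemma 3 (Anticoncentration).** *There is $c_1=c_1(\ell)\in(0,1)$ such that, for every fixed partition $R$ and every fixed matching $M$ with $m\ge2$ pairs,*
$$\mathbb P[\Delta(R,M)\le c_1mN(R)]\le e^{-c_1m\kappa(R)}.$$

*Proof.* Let $X$ be an integer plus a signed sum of independent Bernoulli variables, with variance $\sigma^2$. Fourier inversion gives
$$\max_z\mathbb P[X=z]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma^2(1-\cos\theta)}\,d\theta\le\min\big(1-c\min(1,\sigma^2),\ C/\sigma\big). \tag{8}$$

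Split $M$ into two matchings with at least $m/3$ pairs each. Every vertex is uncovered by at least one of them. By subadditivity of $\varphi$, one of them, say $M'$, has an uncovered set $Y$ with
$$\sum_{B\in R}\varphi(t_B)\ge N(R)/2,\qquad\text{where } t_B=\rho|B\cap Y|.$$

Condition on the edges among the vertices covered by $M'$. The differences $\deg_G(u,B)-\deg_G(v,B)$, for $\{u,v\}\in M'$ and $B\in R$, are now independent, with variances at least $2\ell^2t_B$. By (8), for small enough $c$, each absolute difference stochastically dominates
$$\zeta=c\max(1,\sqrt{t_B})\cdot\mathrm{Bernoulli}\big(c\min(1,t_B)\big).$$
These variables satisfy $\mathbb E\zeta=c^2\varphi(t_B)$ and $\mathbb E\zeta^2=c^3t_B$. Their total mean $E$ is at least $c^2mN(R)/6$, and $\sum\mathbb E\zeta^2\le c^3md$.

For independent nonnegative variables, the inequality $e^{-y}\le1-y+y^2/2$ and the Chernoff method give
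$$\mathbb P\Big[\sum\zeta\le E/2\Big]\le\exp\Big(-\frac{E^2}{8\sum\mathbb E\zeta^2}\Big).$$
This proves the lemma. ∎

**Lemma 4 (Growth of the color partition).** *Let $L_n\to\infty$ and $a=c_1/32$. Whp the following holds for every $\delta$-perturbation $G'$, where $Q_j=Q_j(G')$ and $\kappa_j=\kappa(Q_j)$. If $j\ge1$ and $N(Q_j)\ge L_n\delta d$, then*
$$\kappa_{j+1}\ge\min(e^{a\kappa_j},\,d/32)\qquad\text{and}\qquad\kappa_{j+\log^*d}\ge d/32.$$

*Proof.* Let $\kappa_*$ be a large constant. We first show that whp the hypothesis implies $\kappa_j\ge\kappa_*$. By passing to subsequences, we may assume that $\delta\sqrt d$ is bounded away from zero or tends to zero. In the first case, $\kappa_j\ge L_n^2\delta^2d\to\infty$.

In the second case, suppose that $\kappa_1<\kappa_*$. Since $\varphi(t)/t=\min(1,t^{-1/2})$, some cell of $Q_1$ has at least $n/\kappa_*$ vertices. They all have the same degree in $G'$, and at least half of them meet at most $4\kappa_*\delta d$ edited pairs. So a constant fraction of all vertex pairs have degrees in $G$ that differ by at most $8\kappa_*\delta d$. By (8), a given pair has this property with probability $O((\delta d+1)/\sqrt d)=o(1)$. By Markov's inequality, whp $\kappa_j\ge\kappa_1\ge\kappa_*$ for all $G'$.

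For a reduced partition $R'$, let $M(R')$ be the matching that pairs consecutive vertices in each cell of size at least $2/\rho$. For an integer $t$, consider the pairs $(R,R')$ of reduced partitions with
$$t\le\kappa(R)<t+1,\qquad \kappa(R')\le e^{4at},\qquad |M(R')|\ge n/4.$$
By Lemmas 2 and 3, the probability that one of them violates
$$\Delta(R,M(R'))>c_1nN(R)/4 \tag{9}$$
is at most $(128\,t\,e^{4at}e^{-c_1t/4})^n=(128\,t\,e^{-c_1t/8})^n$. For large $\kappa_*$, the sum over $t\ge\kappa_*/4$ is $o(1)$. Assume that (9) holds for all these pairs.

Suppose that $\kappa_{j+1}<\min(e^{a\kappa_j},d/32)$. Take $R=\tilde Q_j$, $R'=\tilde Q_{j+1}$ and $t=\lfloor\kappa(R)\rfloor$. By (6), $t\ge\kappa_j/4$ and $\kappa(R')\le e^{4at}$. The cells of $Q_{j+1}$ of size less than $2/\rho$ contain at most
$$\sqrt2\,N(Q_{j+1})/\rho=n\sqrt{2\kappa_{j+1}/d}\le n/4$$
vertices. Its other cells are exactly the cells of $R'$ of size at least $2/\rho$. A cell of size $s\ge2$ supplies at least $s/3$ pairs, so $|M(R')|\ge n/4$. Now (6), (7) and (9) give $2\delta nd>c_1L_n\delta nd/6$, which is false for large $n$. This proves the first inequality.

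The hypothesis persists as $j$ increases. For large $\kappa_*$, the numbers $y_j=a\kappa_j/2$ satisfy $y_j\ge1$ and $y_{j+1}\ge e^{y_j}$ until $\kappa$ reaches $d/32$. This proves the second inequality. ∎

**Lemma 5 (Almost all vertices are resolved).** *Fix $\alpha>0$. Whp every $\delta$-perturbation $G'$ has the following properties.*

*(i) If $\kappa(Q_\infty)\ge d/32$, then $Q_\infty$ resolves all but at most $\alpha n$ vertices.*

*(ii) Provided that $d/\log n\to\infty$: if $\kappa(Q_j)\ge d/32$, then $Q_{j+1}$ resolves all but at most $\alpha n$ vertices.*

*Proof.* We may assume $\alpha\le1/12$. Put $m=\lceil\alpha n/4\rceil$. Note that $\kappa\ge d/32$ implies $N>d/6$.

(ii) There are at most $n^{2n}$ choices of a partition $R$ and a matching $M$ with $m$ pairs. By Lemma 3, whp all choices with $\kappa(R)\ge d/32$ have $\Delta(R,M)>c_1md/6$. If more than $\alpha n$ vertices were unresolved, we could match $m$ pairs inside cells of $Q_{j+1}$. Taking $R=Q_j$ would then contradict (7).

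(i) Put $\eta=\alpha/10$ and $\beta=\ell\eta^2/16$. By the Chernoff bound and a union bound over $4^n$ choices, whp
$$\text{any two disjoint sets of size at least $\eta n/2$ are joined by at least $2\beta nd$ edges of $G$.} \tag{10}$$
Also, whp $G$ has at most $nd$ edges. Then each of $G$ and $G'$ has at most $4n/d$ vertices of degree greater than $d^2$.

We first show that most vertices lie in cells of comparable size. Let $s$ be the least integer such that at least $\eta n$ vertices lie in cells of $Q_\infty$ of size at most $s$. At least $\eta n/2$ of these vertices have $G'$-degree at most $d^2$. If such a vertex $u$ is adjacent in $G'$ to $v$, then by equitability every vertex in the cell of $v$ has a neighbor in the cell of $u$. So the cell of $v$ has size at most $sd^2$. By (10) and $\delta\to0$, fewer than $\eta n$ vertices lie in cells larger than $sd^2$.

Call a cell *typical* if its size lies in $[s,sd^2]$. There are at most $k=n/s$ typical cells. Let $R$ consist of the typical cells and one marked cell containing the other vertices, of which there are at most $2\eta n$. There are at most $(k+1)^n$ marked partitions with at most $k$ unmarked cells.

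Suppose that more than $\alpha n$ vertices are unresolved. Then we can choose, by a fixed rule depending only on $R$, a matching $M$ of $m$ pairs inside typical cells. Inequality (7) applies to $(R,M)$. We rule this out in two cases.

*Case 1: $k\le d^{10}$.* Cells with $\rho|A|>144$ contribute at most $d/12$ to $N(Q_\infty)$. So the remaining cells contain at least $n/12$ vertices, of which at least $n/15$ lie in typical cells. Hence $N(R)\ge d/180$. By Lemma 3 and a union bound over $(d^{10}+1)^n$ marked partitions, whp all such $R$ have $\Delta(R,M)>c_1md/180$. This contradicts (7).

*Case 2: $k>d^{10}$.* Fix $s$ and $R$, and order each pair of $M$ as $(u,v)$. Let $Y$ be the set of unmatched vertices in typical cells, so that $|Y|\ge n/2$. For $(u,v)\in M$ and $w\in Y$, call the pair $vw$ *suspect* if $\deg_G(u)\le d^2$ and $u$ has a $G$-neighbor in the cell of $w$.

The set of suspect pairs is determined by the edges at the first endpoints $u$, and no suspect pair contains a first endpoint. There are at most $m\cdot d^2\cdot sd^2\le n^2d^4/k$ suspect pairs. The probability that at least $\beta nd$ of them are edges of $G$ is therefore at most
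$$\Big(\frac{e\,d^4}{\beta k}\Big)^{\beta nd}\le k^{-\beta nd/2}.$$
Multiplying by $(k+1)^n$ and summing over $s$ gives $o(1)$. So whp there are fewer than $\beta nd$ suspect edges, for all $s$ and $R$ in this case.

At least $m-4n/d\ge\eta n/2$ second endpoints $v$ have a partner with $\deg_G(u)\le d^2$. By (10), they send at least $2\beta nd$ edges to $Y$. At least $\beta nd$ of these edges are not suspect, and each of those enters a cell in which the partner $u$ has no neighbor. Hence $\Delta(R,M)\ge\beta nd$, contradicting (7). ∎

We next bound the sampling noise from above, uniformly over partitions.

**Lemma 6 (Uniform fluctuation bound).** *Whp every reduced partition $R$ satisfies*
$$\sum_i\sum_{B\in R}|\deg_G(i,B)-p(i,B)|\le16nN(R).$$

*Proof.* Split each difference into the contributions of $j<i$ and of $j>i$. Within either half, the resulting centered sums $X_{i,B}$ are independent. For $|\theta|\le1$ and $t=\rho|B|$, they satisfy $\mathbb E|X_{i,B}|\le\sqrt t$ and $\mathbb Ee^{\theta X_{i,B}}\le e^{\theta^2t}$. Since $e^{|y|}\le1+|y|+(e^y+e^{-y}-2)$, for $0\le\theta\le1$ we get
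$$\mathbb Ee^{\theta|X_{i,B}|}\le1+\theta\sqrt t+2(e^{\theta^2t}-1)\le e^{\theta\sqrt t+2\theta^2t}.$$
Take $\theta=N(R)/d$, and recall that $\sum_B\sqrt{\rho|B|}\le2N(R)$. Then $\mathbb E\exp(\theta\sum|X_{i,B}|)\le e^{4n\kappa(R)}$. So each half exceeds $8nN(R)$ with probability at most $e^{-4n\kappa(R)}$. By Lemma 2, the total failure probability is at most $2\sum_{k\ge1}(16k\,e^{-4k})^n=o(1)$. ∎

**Lemma 7 (From resolved vertices to a test).** *Let $\epsilon_0=d_{cut}(W_0,W_1)>0$, $\alpha=\epsilon_0/10$ and $\delta\to0$. Suppose that, for $G\sim W_0$, whp $Q_K(G')$ leaves at most $\alpha n$ vertices unresolved for every $\delta$-perturbation $G'$. Then a $(K+1)$-layer test has $\operatorname{err}_\delta\to0$.*

*Proof.* The multiset of colors after round $K+1$ determines, up to isomorphism, the subgraph of $G'$ induced by the vertices resolved in round $K$. Pad this subgraph with isolated vertices to get an $n$-vertex graph $\hat G$. The test outputs $0$ exactly when at most $\alpha n$ vertices are unresolved and $d_{cut}(\hat G/\rho,W_0)<\epsilon_0/2$.

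Let $G\sim W_b$. Whenever at most $\alpha n$ vertices are unresolved, $\hat G$ differs from $G$ in at most $(\delta+\alpha)nd+\sum_i(\deg_G(i)-d)_+$ pairs. By (2), whp every such $\hat G$ satisfies $d_{cut}(\hat G/\rho,W_b)\le2\alpha+o(1)$.

For $b=0$, both conditions of the test therefore hold for all $G'$. For $b=1$, the first condition excludes the second, by the triangle inequality. ∎

*Completion of the proof of Theorem 2.* Let $G'$ be a $\delta$-perturbation, and put $Q=Q_\infty(G')$ and $R=\tilde Q$. We bound $nI(R)$.

At most $N(Q)/\rho$ vertices lie in small cells of $Q$. Each contributes at most $2d$, for a total of at most $2nN(Q)$. Every other vertex lies in a cell common to $Q$ and $R$, on which $\deg_{G'}(\cdot,B)$ is constant for each $B\in R$. By (1) and Lemma 6, these vertices contribute at most
$$2\sum_{i}\sum_{B\in R}|p(i,B)-\deg_{G'}(i,B)|\le32nN(R)+4\delta nd.$$
Hence, whp, for all $G'$,
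$$\gamma d\le I(R)+N(R)\le35N(Q_\infty(G'))+4\delta d. \tag{11}$$

Changing one latent position changes each $nI(Q)$ by at most $4d$, and so changes $\gamma$ by at most $4/n$. The Efron–Stein inequality gives $\operatorname{Var}\gamma\le8/n$. Since $\gamma\ge n^{-1/2}$, the ratio $\Gamma_n/\gamma\le1+\sqrt n\,|\gamma-\Gamma_n|$ is bounded in probability.

Put $L_n=(\Gamma_n/\delta)^{1/2}\to\infty$. By (11), whp $N(Q_\infty(G'))\ge L_n\delta d$ for all $G'$. Lemma 4 with $j=n$ gives $\kappa(Q_\infty)\ge d/32$. Lemma 5(i) proves the first claim, and Lemma 7 with $K=n$ proves the second. ∎

### C. Proof of Theorem 3

We begin with the impossibility half of (b).

**Lemma 8 (Upper bound on the critical budget).** *Let $V$ be a graphon on $(S,\nu)$, and let $v_1,\dots,v_k:S\to[0,1]$ satisfy $\int\min_a\|V(s,\cdot)-v_a\|_1\,d\nu(s)\le\epsilon$. Then*
$$\Gamma_n(V)\le2\epsilon+\sqrt{k/d}+2/n.$$
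*In particular, $\Gamma_n(V)\to0$ for every graphon $V$.*

*Proof.* Let $Q$ partition the vertices by the index $a(i)$ of a function nearest to $V(s_i,\cdot)$. Cauchy–Schwarz gives $N(Q)\le\sqrt{kd}$. By (1),
$$I(Q)\le\frac2n\sum_{i,j}|p_{ij}-\rho\,v_{a(i)}(s_j)|,$$
which has expectation at most $2\epsilon d+2\rho$. The last claim follows from the separability of $L^1(\nu)$. ∎

For a graphon $W$, let $\tau(x)=(t_T(x))_T$. This is a point of the compact space $S=[0,1]^{\mathcal T}$, where $\mathcal T$ is the countable set of rooted trees. Let $\nu$ be the law of $\tau(x)$, and define the *quotient* $V$ on $(S,\nu)$ by
$$V(\tau(x),\tau(y))=\mathbb E[W(x,y)\mid\tau(x),\tau(y)].$$
Let $m_x$ be the image under $\tau$ of the measure $W(x,y)\,d\mu(y)$. The next lemma is essentially due to Grebík and Rocha [11]; we include a short proof.

**Lemma 9 (Common quotient).** *The measure $m_x$ depends only on $\tau(x)$, and it equals $V(\tau(x),\cdot)\,\nu$ for almost every $x$. Hence $W$ is a lift of $V$. Tree-equivalent graphons have the same quotient.*

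*Proof.* If $g$ is a monomial in the coordinates of $S$, then $g\circ\tau$ is a rooted tree density. So $\int g\,dm_x=\int W(x,y)g(\tau(y))\,d\mu(y)$ is a coordinate of $\tau(x)$. It therefore equals, almost surely, its conditional expectation given $\tau(x)$, which is $\int V(\tau(x),s)g(s)\,d\nu(s)$.

There are countably many monomials, and they determine finite measures on $S$. This proves the first claim, and the identity $m_x=V(\tau(x),\cdot)\,\nu$ is Definition 1 with $\pi=\tau$. Finally, all moments of $\nu$ and of the measure $V\cdot(\nu\otimes\nu)$ are tree densities of $W$. ∎

**Lemma 10 (Size of an analytic quotient).** *If $W$ is analytic with tree dimension $D$, then its quotient satisfies $\Gamma_n(V)=O(d^{-1/(D+2)})$.*

*Proof.* We use three facts from real-analytic geometry.

1. The ring of germs of real-analytic functions along a compact box is Noetherian [16].
2. If $F$ is analytic near a compact box $B$ and its Jacobian has rank at most $D$ on $B$, there is a globally subanalytic set $X\subseteq B$ of dimension at most $D$ with $F(X)=F(B)$. This is definable choice in the o-minimal structure $\mathbb R_{\rm an}$, together with $\dim F(B)\le D$ [17].
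3. A bounded globally subanalytic set of dimension at most $D$ has an $\epsilon$-net of size $O(\epsilon^{-D})$ for $0<\epsilon\le1$ [18, Ch. 5].

Fix a box $B$ of $\Omega$. Every $t_T$ is analytic near $B$. Apply fact 1 on $B\times B$ to the ideal generated by the functions $t_T(x)-t_T(x')$. It gives a finite list $F$ of rooted tree densities such that $F(x)=F(x')$ implies $\tau(x)=\tau(x')$, and hence $m_x=m_{x'}$.

Take $X$ from fact 2. For each $x\in B$, we have $m_x=m_{x'}$ for some $x'\in X$. In total variation norm,
$$\|m_{x'}-m_z\|\le\|W(x',\cdot)-W(z,\cdot)\|_1\le C|x'-z|\qquad(z\in B).$$
By fact 3, applied to each of the finitely many boxes, every $m_x$ is within $C\epsilon$ of one of $k=O(\epsilon^{-D})$ measures $m_z$. These have densities in $[0,1]$ with respect to $\nu$. Apply Lemma 8 to those densities, with $\epsilon=d^{-1/(D+2)}$. ∎

In case (b), Lemma 9 shows that $W_0$ and $W_1$ are both lifts of the quotient of $W_0$. Lemma 10 and Theorem 1 then give $\operatorname{err}_\delta\ge\frac12-o(1)$ whenever $\delta=\omega(d^{-1/(D+2)})$.

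We turn to achievability. Define $h_T:[n]\to[0,1]$ on $G'$ by the same recursion as $t_T$, with the integral operator replaced by
$$f\mapsto\Big(\min\Big(1,\ \frac1d\sum_{j\sim_{G'}i}f(j)\Big)\Big)_{i\in[n]}.$$
If $T$ has height at most $J$, then $h_T$ is computed by a $J$-layer network, and it is constant on the cells of $Q_J(G')$.

**Lemma 11 (Stability of tree densities).** *For every graphon and every rooted tree $T$, there is a random variable $\xi\ge0$ with $\mathbb E\xi\le C_Td^{-1/2}$ such that all $\delta$-perturbations satisfy*
$$\frac1n\sum_i|h_T(i)-t_T(x_i)|\le C_T\delta+\xi.$$

*Proof.* We use induction on $T$. The error of a product is at most the sum of the errors of its factors, since all values lie in $[0,1]$. Let $T^+$ be $T$ with a new root attached. Truncation at $1$ can only reduce the error, so the summed error for $T^+$ is at most
$$2\delta n+\frac1d\sum_j\deg_G(j)\,|h_T(j)-t_T(x_j)|+\sum_i\Big|\frac1d\sum_{j\sim_Gi}t_T(x_j)-t_{T^+}(x_i)\Big|.$$
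The middle term is at most the summed error for $T$ plus $\frac1d\sum_j(\deg_G(j)-d)_+$, and (2) controls the latter. In the last term, given $x_i$, the inner sum has $n-1$ independent terms, each with mean $\rho\,t_{T^+}(x_i)$ and variance at most $\rho$. So each summand has expectation at most $d^{-1/2}+1/n$. ∎

*Proof of (a).* Choose a tree whose densities in $W_0$ and $W_1$ differ, and compare $\frac1n\sum_ih_T(i)$ with the midpoint of the two values. By Lemma 11 and the law of large numbers, this test succeeds whp for any small enough constant $\delta$.

*Proof of achievability in (b), and of (c).* Let $\epsilon=d^{-1/(D+2)}$, $\delta=o(\epsilon)$ and $G\sim W_0$. We claim that there is a constant $J\ge1$ such that, whp,
$$N(Q_J(G'))\ge c\,\epsilon d\quad\text{for every $\delta$-perturbation }G'. \tag{12}$$
For $D=0$ this holds with $J=1$, because $N\ge\sqrt d$.

Let $D\ge1$. Choose $f=(t_{T_1},\dots,t_{T_D})$ with Jacobian of rank $D$ at an interior point of a box. Let $J$ be the largest height of these trees, and put $h=(h_{T_1},\dots,h_{T_D})$. By the inverse function theorem, that point has a neighborhood $\Omega_0$ of positive measure such that the image of $\mu|_{\Omega_0}$ under $f$ has bounded density.

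Divide $[0,1]^D$ into a grid of side $\epsilon$. We have $\epsilon^Dn\ge n^{2/(D+2)}$, so the Chernoff bound applies to all grid cubes at once. Thus, whp, every cube of side $2\epsilon$ contains at most $C\epsilon^Dn$ of the points $f(x_i)$ with $x_i\in\Omega_0$.

Call $i$ *good* if $x_i\in\Omega_0$ and $\|h(i)-f(x_i)\|_\infty\le\epsilon$. Both $\delta$ and $d^{-1/2}$ are $o(\epsilon)$. By Lemma 11, whp every $G'$ has at least $\mu(\Omega_0)n/2$ good vertices. Since $h$ is constant on each cell of $Q_J(G')$, a cell contains at most $C\epsilon^Dn$ good vertices. As $\varphi(t)/t$ is nonincreasing and $\epsilon^Dd=\epsilon^{-2}$, we obtain
$$N(Q_J(G'))\ge\frac{\mu(\Omega_0)\,d/2}{\sqrt{C\epsilon^Dd}}=c\,\epsilon d.$$
This proves (12).

Now apply Lemma 4 with $j=J$ and $L_n=c\epsilon/\delta$. It gives $\kappa(Q_\infty)\ge d/32$. Lemmas 5(i) and 7 complete the proof of (b).

For (c) with $D\ge1$, inequality (12) gives $\kappa_J\ge c^2d^{D/(D+2)}$. The first inequality of Lemma 4 then gives $\kappa_{J+1}\ge d/32$. By Lemmas 5(ii) and 7, $J+3$ layers suffice. For $D=0$, Lemma 4 gives $\kappa_{1+\log^*d}\ge d/32$, and $\log^*d+3$ layers suffice. ∎

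## VI. Conclusions and future work

We have determined the order of the perturbation at which the color refinement barrier begins to limit message passing on graphon samples. Below that order, a sufficiently expressive network distinguishes a nondegenerate graphon from every other graphon. Above it, no choice of depth, nonlinearity or embedding dimension distinguishes the graphon from its lifts.

Several questions remain. For a tree-equivalent pair of non-analytic graphons, neither a lift of the other, our results place the threshold between $\Gamma_n(W_0)$ and $\Gamma_n(V)$, where $V$ is the common quotient. We do not know whether these always have the same order. We have also not determined the tolerance at each fixed depth, or whether $\log^*d$ layers are ever necessary. Finally, it would be useful to know the smallest width and precision at which the optimal tolerance can be attained.
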